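\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Momentum is Both Faster and Stable up to a Sharp Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beyond quadratic losses, momentum is known to be stable only at step sizes for which it gives no speed-up, and fully accelerated momentum is exponentially unstable. We find the boundary between these two behaviors for smooth convex losses with a Lipschitz Hessian. Consider Nesterov's method on the empirical risk with a constant step size and momentum $\beta_t=1-\theta t^{-a}$. If $a<3/11$, then $T$ steps give optimization error $O(T^{-1-a})$ and stability $O(T^{1+a}/n)$ in every dimension. The optimal excess population risk $O(n^{-1/2})$ is then reached in as few as $n^{11/28+\epsilon}$ steps, against $n^{1/2}$ for gradient descent. If $3/11<a<1$, there is a problem on which every iterate and every average of iterates has excess risk at least $1/\operatorname{polylog}(n)$. We also prove stability and the optimal rate for mini-batch stochastic momentum when $a<1/5$. The main tool is a regularity estimate: convexity forces the Hessian to vary along a momentum trajectory much more slowly than its Lipschitz constant would allow.
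\end{abstract}

\noindent\textbf{Keywords:} Algorithmic stability, momentum schedule, acceleration, overfitting, excess population risk.

\section{Introduction}
Momentum is used in order to train faster, and it is often increased during training \cite{sutskever}. Hardt, Recht and Singer \cite{hardt} suggested that this speed may be paid for in generalization. For smooth convex losses, two results bracket the question. Lei, Wang and Yuan \cite{lwy} proved that stochastic gradient descent with momentum (SGDM) is stable if the step size $\gamma$, the momentum $\beta$ and the smoothness $\alpha$ satisfy $\alpha\gamma=O((1-\beta)^2)$. The effective step size $\gamma/(1-\beta)$ is then $O(1/\alpha)$, which plain SGD can also use. At the other end, Attia and Koren \cite{attia21} showed that Nesterov's accelerated schedule amplifies perturbations exponentially. Neither result says whether momentum can give a polynomial speed-up and remain stable, or how large that speed-up can be.

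We answer these questions for convex losses with a Lipschitz Hessian. This class contains the logistic and softmax losses with bounded features. We study the schedules $\beta_t=1-\theta t^{-a}$, which interpolate between constant momentum ($a=0$) and Nesterov's scaling ($a=1$). The algorithm has no regularizer, projection or restart. Our contributions are the following.
\begin{itemize}
\item[1).] For $a<3/11$ we prove stability $O(T^{1+a}/n)$, which is the order obtained on linear losses. The optimal excess population risk (EPR) $O(n^{-1/2})$ follows after $n^{1/(2+2a)}$ full-batch steps. The case $a=0$ covers every constant $\beta\in(0,1)$ with any $\gamma\le1/(2\alpha)$.
\item[2).] We show that $3/11$ is sharp for learning as well as for stability. For $3/11<a<1$ the EPR can exceed $1/\operatorname{polylog}(n)$ on the whole convex hull of the trajectory. The sample size needed for accuracy $\epsilon$ therefore jumps from $O(\epsilon^{-2})$ to $\exp(\epsilon^{-\Omega(1)})$ as $a$ crosses $3/11$.
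\item[3).] For $a<1/5$ we obtain the same guarantees for multi-pass SGDM with mini-batches of size $o(n)$.
\item[4).] We prove a regularity estimate for the Hessian along momentum trajectories, and a stability criterion for time-varying linear momentum recursions. Both are dimension-free.
\end{itemize}
Section~\ref{sec:rw} reviews earlier work and Section~\ref{sec:setup} fixes the setting. Sections~\ref{sec:stab} and~\ref{sec:epr} state the stability and EPR bounds. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:concl} lists what remains open.

\section{Related Work}\label{sec:rw}
\subsection{Optimization Analysis}
Nesterov's method \cite{nesterov} has error $O(T^{-2})$ on smooth convex functions. Attouch and Cabot \cite{attouch} analyzed general schedules and obtained the rate $O(T^{-1-a})$ for those considered here. Our Lemma~\ref{lem:energy} adapts the standard energy arguments of \cite{beck,attouch}. Lemma~\ref{lem:path} uses averaged affine minorants, as in estimate sequences and bundle methods.

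\subsection{Stability and Generalization Analysis}
Stability gives dimension-free generalization bounds \cite{bousquet,shalev} and was applied to SGD in \cite{hardt,leiying}. For quadratic losses, accelerated methods are stable \cite{chen}, and for least squares they attain optimal statistical rates in fewer steps than gradient descent \cite{pagliana}; see also \cite{sheng}. The extension to all smooth convex losses conjectured in \cite{chen} was refuted in \cite{attia21}. Stochastic momentum was studied in \cite{ramezani,lwy}. Full acceleration with good generalization is possible if one adds explicit regularization \cite{attia22} or never reuses an example \cite{cotter}. Our subject is the unmodified method with data reuse.

Our lower bound borrows two devices. One is a coordinate that is invisible to the sample but costly for the population \cite{shalev}. The other is to store the sample in the iterate and decode it later \cite{schliserman}. The amplification step is an averaged force produced by a small vibration, as in Kapitza's pendulum.

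\section{Problem Setup}\label{sec:setup}
\subsection{Optimization and Generalization}
The sample $S=(z_1,\dots,z_n)$ is i.i.d. For $w\in\R^d$ put $L_S(w)=\frac1n\sum_i\ell(w;z_i)$ and $L(w)=\E_z\ell(w;z)$. Norms are Euclidean or operator norms.

\begin{assumption}\label{ass}
Each $\ell(\cdot;z)$ is twice differentiable, and for all $w,w',z,z'$,
\[
0\preceq\nabla^2\ell(w;z)\preceq\alpha I,\quad
\|\nabla^2\ell(w;z)-\nabla^2\ell(w';z)\|\le\rho\|w-w'\|,\quad
\|\nabla\ell(w;z)-\nabla\ell(w;z')\|\le\sigma .
\]
The risk $L$ has a minimizer $w^*$ within distance $R$ of the initial point $w_1$.
\end{assumption}
The third condition holds with $\sigma=2G$ for $G$-Lipschitz losses.

\subsection{Algorithmic Stability}
Two samples are \emph{neighbors} if they differ in one example. Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy. Following \cite{leiying}, an algorithm $\mathcal A$ is \emph{on-average $\epsilon$-model stable} if $\frac1n\sum_i\E\|\mathcal A(S)-\mathcal A(S^{(i)})\|^2\le\epsilon^2$. In that case
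\begin{equation}\label{eq:gap}
\E[L(\mathcal A(S))-L_S(\mathcal A(S))]=\frac1n\sum_i\E[\ell(\mathcal A(S^{(i)});z_i)-\ell(\mathcal A(S);z_i)]\le\sigma\epsilon ,
\end{equation}
because $\ell(\cdot;z)-L$ is $\sigma$-Lipschitz and $\E L(\mathcal A(S^{(i)}))=\E L(\mathcal A(S))$.

\subsection{Gradient Descent with Increasing Momentum}
Fix $a\in[0,1)$, $\theta\in(0,1)$ and $0<\gamma\le1/(2\alpha)$. Starting from $u_0=w_1$, iterate
\begin{equation}\label{eq:alg}
u_t=w_t-\gamma g_t,\qquad w_{t+1}=u_t+\beta_t(u_t-u_{t-1}),\qquad \beta_t=1-\frac1{h_t},\quad h_t=\frac{t^a}{\theta}.
\end{equation}
Thus $h_t$ is the length of the memory. In the \emph{full-batch} method $g_t=\nabla L_S(w_t)$. In the \emph{mini-batch} method $g_t$ averages the gradients at $w_t$ of $b$ examples drawn from $S$ with replacement. Runs on neighboring samples use the same indices.

The constants $c,C>0$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $a,\theta,\gamma,\alpha,\rho,\sigma,R$ and on fixed exponents. They never depend on $n,T,b$ or $d$.

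\section{Stability Analysis}\label{sec:stab}
\subsection{Stability Bounds}
\begin{theorem}[Stability below the threshold]\label{thm:stab}
Let Assumption~\ref{ass} hold, $a<3/11$, $\nu=(3-11a)/9$ and $T^{1+a}\le n$. Let $u_t,u_t'$ be the full-batch iterates on neighbors $S,S'$. If some $v$ with $\|v-w_1\|\le R$ satisfies $\|\nabla L_S(v)\|\le T^{\nu-1-a}$, then
\[
\max_{t\le T}\|u_t-u_t'\|\lesssim \frac{T^{1+a}}{n}.
\]
If $T^{1+a}\le\sqrt n$, then $u_T$ is on-average $O(T^{1+a}/n)$-model stable under Assumption~\ref{ass} alone.
\end{theorem}

The condition on $v$ holds in particular when $L_S$ has a minimizer within distance $R$ of $w_1$.

\begin{theorem}[Stability of mini-batch SGDM]\label{thm:sgdm}
Let Assumption~\ref{ass} hold, $a<1/5$, $\iota>0$, $T=\lfloor n^{1/(2+2a)}\rfloor$ and $b\ge T^{1+6a+\iota}$. The mini-batch iterates on $S$ and $S^{(i)}$ satisfy
\[
\E\max_{t\le T}\|u_t-u_t^{(i)}\|^2\lesssim\Big(\frac{T^{1+a}}n\Big)^2\asymp\frac1n .
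\]
\end{theorem}

\subsection{Discussions with Existing Work}
The stability theorem of \cite{lwy} requires $\alpha\gamma/(1-\beta)^2$ to be below an absolute constant. Here that ratio grows like $t^{2a}$. In exchange we assume a Lipschitz Hessian and bounded gradient differences, and we use large batches. Remark~\ref{rem:need} shows that the assumption on the Hessian cannot be dropped for any $a>0$.

For time-varying momentum, \cite[Proposition 6.1]{lwy} bounds the mean squared distance by a quantity of order $T^4/n$ when $T\le n$ and the training losses are of constant order. This does not tend to zero once $T\ge n^{1/4}$. Our bounds on the squared distance are $O(T^{2+2a}/n^2)$.

The unstable example of \cite{attia21} has a discontinuous Hessian, uses Nesterov's schedule, and gives no lower bound on the risk. Theorem~\ref{thm:lower} below gives a risk lower bound with a Lipschitz Hessian and far less momentum.

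\section{Excess Population Risk}\label{sec:epr}
\begin{theorem}[Optimal risk below the threshold]\label{thm:risk}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[1.] If $a<3/11$ and $T^{1+a}\le\sqrt n$, the full-batch method satisfies $\E L(u_T)-L(w^*)\lesssim T^{-1-a}$. For $T=\lfloor n^{1/(2+2a)}\rfloor$ this is $O(n^{-1/2})$.
\item[2.] In the setting of Theorem~\ref{thm:sgdm}, the average $\bar u_T=\sum_{t\le T}h_tu_t/\sum_{t\le T}h_t$ satisfies $\E L(\bar u_T)-L(w^*)\lesssim n^{-1/2}$.
\end{itemize}
\end{theorem}

As $a\uparrow3/11$, the number of steps in the first statement approaches $n^{11/28}$. As $a\uparrow1/5$ and $\iota\downarrow0$, the second approaches $n^{5/12}$ steps with batches of size $n^{11/12}$.

\begin{theorem}[Overfitting above the threshold]\label{thm:lower}
Let $3/11<a<1$ and $\alpha,\rho,\sigma,R>0$. For every sufficiently large $n$ there are a nonnegative loss and a distribution satisfying Assumption~\ref{ass} with the following property. With probability at least $1/2$, every point $w$ in the convex hull of the full-batch iterates $\{u_t\}_{t\ge0}$ has
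\[
L(w)-L(w^*)\ge(\log n)^{-C}.
\]
\end{theorem}

In particular, no stopping rule or averaging scheme helps, even one that knows $L$.

\begin{remark}[Origin of the exponent]
The following heuristic is made precise by the two proofs. Near time $N$ the memory is $h\asymp N^a$ and the speed is about $1/N$. The curvature in the direction of motion is at most about $1/(hN)$, since otherwise the motion would have stopped. Over one memory length the objective is therefore affine up to an error $h/N^3$. Convexity and a Lipschitz Hessian limit oscillations of the Hessian to the cube root of this error, $\kappa=h^{1/3}/N$. Such an oscillation amplifies a perturbation by a factor $1+(h^2\kappa)^2$ per memory length. The total exponent is $(N/h)h^4\kappa^2\asymp N^{11a/3-1}$. The Lipschitz bound alone gives $\kappa=h/N$ and leads to $a<1/5$.
\end{remark}

\section{Technical Proofs}\label{sec:proofs}
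Replacing $\ell$ by $\gamma\ell$, we assume throughout that $\gamma=1$ and $\alpha\le1/2$. Write $\Delta_t=u_t-u_{t-1}$ and $\Delta_0=0$, so that $\Delta_t=\beta_{t-1}\Delta_{t-1}-g_t$. Define
\[
M_1=1,\quad M_{t+1}=1+\beta_tM_t,\qquad H_t=\sum_{j\ge t}\prod_{i=t}^{j-1}\beta_i=1+\beta_tH_{t+1}.
\]
By induction $M_t$ is nondecreasing and $M_t\le h_t$. Products of the $\beta_i$ decay on the scale $h_t=o(t)$, on which $h$ is almost constant. Hence $M_t/h_t\to1$ and $H_t/h_t\to1$, and so $H_{t+1}-H_t=H_{t+1}/h_t-1\to0$. Also $M_{t+1}-M_t=\beta_t(M_t-M_{t-1})+O(1/t)$, which gives $M_{t+1}-M_t\lesssim h_t/t$.

We use the following inequality of Pinelis \cite{pinelis}. The average of $m$ independent centered vectors of norm at most $\sigma$ has norm above $x$ with probability at most $2e^{-mx^2/(2\sigma^2)}$. Since $\nabla L(w^*)=0$, for $0<\nu<1$ and $T^{1+a}\le\sqrt n$ it gives
\begin{equation}\label{eq:sample}
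\Pr\{\|\nabla L_S(w^*)\|>T^{\nu-1-a}\}\le2e^{-cn^{\nu/2}} .
\end{equation}

\subsection{Optimization Error Bounds}
Let $f$ be convex with $\nabla^2f\preceq I/2$. Let $\|v-w_1\|\le R$ and $g:=\|\nabla f(v)\|\lesssim1$. Put
\[
\tilde f(w)=f(w)-f(v)-\ip{\nabla f(v)}{w-v}\ge0,\qquad B_N=1+N^{2+2a}g^2 .
\]

\begin{lemma}\label{lem:energy}
Run \eqref{eq:alg} with $g_t=\nabla f(w_t)+\zeta_t$, where $\|\zeta_t\|\le\sigma$. Then $\|u_t-v\|\lesssim t^2$ for $t\ge1$. Fix $q\in[2a,1+a]$. If $\zeta_t\equiv0$, then for all $N$,
\begin{gather}
\max_{t\le N}\|u_t-v\|^2+\sum_{t\le N}h_t\tilde f(u_t)\lesssim B_N,\label{eq:dist}\\
N^q\big(\tilde f(u_N)+\|\Delta_N\|^2\big)+\sum_{t\le N}t^{q-a}\|\Delta_t\|^2\lesssim1+N^{q+1+a}g^2.\label{eq:vel}
\end{gather}
If $f=L_S$ and $\zeta_t$ is mini-batch noise with $b\ge T^{1+q+2\nu}$ for some $\nu>0$, both bounds hold for all $N\le T$ outside an event of probability $O(Te^{-cT^\nu})$.
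\end{lemma}

\begin{proof}
Let $\eta_t=\nabla f(v)+\zeta_t$, so that $\nabla\tilde f(w_t)=w_t-u_t-\eta_t$. Smoothness and convexity give $\tilde f(u_t)\le\tilde f(x)+\ip{\nabla\tilde f(w_t)}{u_t-x}+\frac14\|u_t-w_t\|^2$ for every $x$. By Young's inequality,
\[
\tilde f(u_t)+\tfrac12\|u_t-x\|^2\le\tilde f(x)+\tfrac12\|w_t-x\|^2-\ip{\eta_t}{w_t-x}+\|\eta_t\|^2 .
\]
Put $E_t=\tilde f(u_t)+\frac12\|\Delta_t\|^2$ and $Y_t=u_t+(H_t-1)\Delta_t-v$. The choices $x=u_{t-1}$ and $x=(1-1/H_t)u_{t-1}+v/H_t$ give
\begin{gather}
E_t\le E_{t-1}-\frac{\|\Delta_{t-1}\|^2}{2h_t}-\beta_{t-1}\ip{\eta_t}{\Delta_{t-1}}+\|\eta_t\|^2,\label{eq:E}\\
H_t^2\tilde f(u_t)+\tfrac12\|Y_t\|^2\le H_t(H_t-1)\tilde f(u_{t-1})+\tfrac12\|Y_{t-1}\|^2-H_t\ip{\eta_t}{Y_{t-1}}+H_t^2\|\eta_t\|^2.\label{eq:Y}
\end{gather}
By \eqref{eq:E}, $E_t\le E_{t-1}+Ch_t$. This proves the first claim. It also shows that any fixed number of initial steps contributes $O(1)$ below.

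Suppose $\zeta_t\equiv0$. Sum \eqref{eq:Y} and use $H_{t-1}^2-H_t(H_t-1)=(1+o(1))h_t$. The linear terms add up to at most $CN^{1+a}g\max_{t\le N}\|Y_t\|$. This yields \eqref{eq:dist}, since $u_t-v$ is a convex combination of $Y_0,\dots,Y_t$.

Next multiply \eqref{eq:E} by $t^q$ and sum. The change of weights costs $C\sum t^{q-1}E_t$. Its kinetic part is absorbed by the negative term, since $a<1$. By \eqref{eq:dist}, its potential part is $O(1+N^{q+1+a}g^2)$; this is immediate for $q=1+a$ and follows by summing over dyadic blocks otherwise. Finally, $t^qg\|\Delta_{t-1}\|\le t^q\|\Delta_{t-1}\|^2/(8h_t)+2t^qh_tg^2$. This proves \eqref{eq:vel}.

With noise, Pinelis' inequality gives $\|\zeta_t\|^2\le T^\nu/b$ for all $t\le T$ outside an event of the stated probability. The terms quadratic in $\zeta_t$ then sum to $O(1)$. For predictable vectors $x_t$, Hoeffding's lemma and Ville's inequality give, with probability at least $1-e^{-T^\nu}$,
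\[
-\sum_{t\le N}\ip{\zeta_t}{x_t}\le1+\frac{CT^\nu}b\sum_{t\le N}\|x_t\|^2\qquad\text{for all }N\le T.
\]
For $x_t=H_tY_{t-1}$ the last term is $O(T^{-\nu})\max_t\|Y_t\|^2$. For $x_t=t^q\beta_{t-1}\Delta_{t-1}$ it is $O(T^{-\nu})\sum t^{q-a}\|\Delta_{t-1}\|^2$. Both are absorbed when $T$ is large, and bounded $T$ is covered by the first claim.
\end{proof}

\subsection{Regularity of the Hessian along the Trajectory}\label{sec:reg}
In this subsection $\zeta_t\equiv0$ and $\nabla^2f$ is $\rho$-Lipschitz. The map $w\mapsto u=w-\nabla f(w)$ is a diffeomorphism with a $2$-Lipschitz inverse. Define $\varphi(u)=f(w)-\frac12\|\nabla f(w)\|^2$. By the chain rule,
\[
\nabla\varphi(u)=\nabla f(w),\qquad\nabla^2\varphi(u)=(I-\nabla^2f(w))^{-1}-I .
\]
So $0\preceq\nabla^2\varphi\preceq I$, the Hessian of $\varphi$ is $8\rho$-Lipschitz, and $g_t=\nabla\varphi(u_t)$. Put $K_t=\nabla^2\varphi(u_t)$.

We measure how far the trajectory is from a uniform straight motion along which $\varphi$ is affine. With $\bar u=(u_t+u_{t+2m})/2$, let
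\[
\mathcal D(t,m)=\big(\varphi(u_t)+\varphi(u_{t+2m})-2\varphi(\bar u)\big)^{1/3}+\|u_{t+m}-\bar u\|.
\]

\begin{lemma}\label{lem:path}
We have $\|\Delta_t\|\lesssim\sqrt{B_t}/t$. Moreover, for large $N$, $h=h_N$, $B=B_{4N}$ and $1\le m\le N/2$,
\[
\Big(\frac1N\sum_{N/2\le t\le3N}\mathcal D(t,m)^2\Big)^{1/2}\lesssim\sqrt B\,\Big[\frac{(m+h)^{2/3}}{h^{1/3}N}+\Big(\frac{m+h}N\Big)^{3/2}\Big].
\]
\end{lemma}

\begin{proof}
\emph{A monotone quantity.} Let $d_t=-\Delta_t/M_t$ and $G_t=\|d_t\|^2$. Then $M_td_t=(M_t-1)d_{t-1}+g_t$. Define affine functions by
\[
l_t=(1-M_t^{-1})\,l_{t-1}+M_t^{-1}\big(\varphi(u_t)+\ip{g_t}{\cdot-u_t}\big).
\]
Each $l_t$ lies below $\varphi$ and has slope $d_t$. Let $\varepsilon_t=\varphi(u_t)-l_t(u_t)\ge0$. Since $\varphi(u_t)-\varphi(u_{t-1})\le\ip{g_t}{\Delta_t}$ and $g_t-d_{t-1}=M_t(d_t-d_{t-1})$,
\[
\varepsilon_t\le(1-M_t^{-1})\big(\varepsilon_{t-1}+\ip{g_t-d_{t-1}}{\Delta_t}\big)\le(1-M_t^{-1})\big(\varepsilon_{t-1}+\tfrac12M_t^2(G_{t-1}-G_t)\big).
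\]
For $t\ge2$ put $c_t=M_t(M_t-1)/2\asymp h_t^2$ and $Z_t=G_t+\varepsilon_t/c_t$. The last display says that $Z_{t+1}\le G_t+2\varepsilon_t/M_{t+1}^2$. As $M_t$ is nondecreasing,
\begin{equation}\label{eq:Z}
Z_t-Z_{t+1}\ge\frac{Z_t-G_t}{M_t}=\frac{\varepsilon_t}{c_tM_t}\ge0 .
\end{equation}
In particular $Z_t\le G_t+h_t(Z_t-Z_{t+1})$. Multiply by $t^{1+2a}$ and sum by parts to get
\[
\sum_{2\le t\le N}t^{1+2a}Z_t\lesssim\sum_{t\le N}t\|\Delta_t\|^2+\sum_{2\le t\le N}t^{3a}Z_t .
\]
The last sum is absorbed up to a constant, and \eqref{eq:vel} with $q=1+a$ bounds the other by $CB_N$. Since $Z_t$ is nonincreasing, $Z_N\lesssim B_N/(Nh_N)^2$. This proves the first claim. With $\bar Z=B/(Nh)^2$ it also gives, by \eqref{eq:Z},
\begin{equation}\label{eq:budget}
\sum_{N/2\le t\le4N}\varepsilon_t\lesssim h^3\bar Z,\qquad\sum_{N/2\le t\le3N}(Z_t-Z_{t+2m})\lesssim m\bar Z .
\end{equation}

\emph{Comparison of two times.} Let $t'=t+2m$, let $k$ range over $t+1,\dots,t'$, and put
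\[
Q_t=\varphi(u_{t'})-l_t(u_{t'})+\tfrac12\sum_kM_k\|d_k-d_t\|^2 .
\]
We have $l_t(u_{t'})=\varphi(u_t)-\varepsilon_t-\sum_kM_k\ip{d_t}{d_k}$. Also, as $c_k\ge c_{k-1}$,
\[
\varphi(u_k)-\varphi(u_{k-1})\le-M_k\ip{g_k}{d_k}\le-M_kG_k+c_k(G_{k-1}-G_k)\le-M_kG_k+c_k(Z_{k-1}-Z_k)+\varepsilon_k-\varepsilon_{k-1}.
\]
Summing over $k$ gives
\[
Q_t\le\varepsilon_{t'}+c_{t'}(Z_t-Z_{t'})+\tfrac12\sum_kM_k(G_t-G_k).
\]
Now $G_t-G_k\le Z_t-Z_{t'}+\varepsilon_k/c_k$. Therefore \eqref{eq:budget} implies
\begin{equation}\label{eq:Q}
\frac1N\sum_{N/2\le t\le3N}(\varepsilon_t+Q_t)\lesssim\frac{h(m+h)^2\bar Z}N=\frac{B(m+h)^2}{hN^3}.
\end{equation}
Since $\varphi(\bar u)\ge l_t(\bar u)$, the first term of $\mathcal D(t,m)$ is at most $(\varepsilon_t+Q_t)^{1/3}$. For the second term,
\[
2\|u_{t+m}-\bar u\|\le\sum_kM_k\|d_k-d_t\|+\|d_t\|\sum_{k=t+1}^{t+m}(M_{k+m}-M_k)\lesssim\sqrt{mhQ_t}+\sqrt B\,(m/N)^2 .
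\]
The lemma follows from \eqref{eq:Q} and Jensen's inequality.
\end{proof}

For any sequence of positive semidefinite matrices $K_t$, let $\kappa_{t,j}$ be the least $\kappa\ge0$ such that
\begin{equation}\label{eq:kappa}
\pm(K_t-K_{t-j})\preceq\kappa\,(I+j^2K_t).
\end{equation}
Clearly $\kappa_{t,j}\le\|K_t-K_{t-j}\|$, which by Lemma~\ref{lem:path} is $O(\sqrt B\,h/N)$ at lags $j\lesssim h$. Convexity improves this by a factor $h^{2/3}$.

\begin{lemma}\label{lem:hess}
Let $a<1/3$. For large $N$, $h=h_N$ and $1\le j\le100h$,
\[
\Big(\frac1N\sum_{t=N}^{2N}\kappa_{t,j}^2\Big)^{1/2}\lesssim\sqrt{B_{4N}}\;\frac{h^{1/3}}N .
\]
\end{lemma}

\begin{proof}
\emph{Three points.} Take $x,y$ with midpoint $\bar u$, and put $\mathcal J=\varphi(x)+\varphi(y)-2\varphi(\bar u)$ and $K=\nabla^2\varphi$. Let $e$ be a unit vector and $r>0$. Add the two inequalities $2\varphi(\bar u\pm re)\le\varphi(x\pm re)+\varphi(y\pm re)$ and expand to second order. The linear terms cancel, so
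\[
2K(\bar u)\preceq K(x)+K(y)+(2\mathcal J/r^2+Cr)I .
\]
In the same way, $2\varphi(\bar u\pm re)\le\varphi(x\pm2re)+\varphi(y)$ gives $K(\bar u)\preceq2K(x)+(\mathcal J/r^2+Cr)I$. Optimize over $r$, take $x=u_t$ and $y=u_{t+2m}$, and move from $\bar u$ to $u_{t+m}$. With $\mathcal D=\mathcal D(t,m)$ we obtain
\begin{gather}
K_{t+m}\preceq\tfrac12(K_t+K_{t+2m})+C\mathcal DI,\label{eq:mid}\\
K_{t+m}\preceq2K_t+C\mathcal DI,\qquad K_{t+m}\preceq2K_{t+2m}+C\mathcal DI.\label{eq:harnack}
\end{gather}

\emph{Doubling the lag.} We pass from second differences to first differences as in Marchaud's inequality. Let $J$ be the largest integer with $2^J\le N/(16j^2h^{1/3})$. Then $J\ge0$, since $h^{7/3}=o(N)$. Inequality \eqref{eq:mid} can be written as $K_{t+m}-K_t\preceq\frac12(K_{t+2m}-K_t)+C\mathcal DI$. Apply it from time $t-j$ with $m=j,2j,\dots,2^{J-1}j$, and finish with \eqref{eq:harnack} at $m=2^Jj$. Do the same backward from time $t$. The results are
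\[
K_t-K_{t-j}\preceq2^{-J}K_{t-j}+C\Sigma_tI,\qquad K_{t-j}-K_t\preceq2^{-J}K_t+C\Sigma_tI,
\]
where
\[
\Sigma_t=\sum_{i=0}^J2^{-i}\big[\mathcal D(t-j,2^ij)+\mathcal D(t-2^{i+1}j,2^ij)\big].
\]
The second inequality gives $K_{t-j}\preceq2K_t+C\Sigma_tI$. Hence $\kappa_{t,j}\lesssim2^{-J}j^{-2}+\Sigma_t\lesssim h^{1/3}/N+\Sigma_t$.

All times involved lie in $[N/2,3N]$. By Lemma~\ref{lem:path} and Minkowski's inequality, the root mean square of $\Sigma_t$ is at most $C\sqrt{B_{4N}}$ times
\[
\sum_{i\ge0}2^{-i/3}\frac{h^{1/3}}N+\Big(\frac hN\Big)^{3/2}+2^{J/2}\Big(\frac jN\Big)^{3/2}\lesssim\frac{h^{1/3}}N+\frac{j^{1/2}}{h^{1/6}N}\lesssim\frac{h^{1/3}}N .\qedhere
\]
\end{proof}

\subsection{A Criterion for Linear Recursions}
\begin{lemma}\label{lem:linear}
Let $a<1/3$, $0<\nu\le1/3$ and $C_0\ge1$. Suppose that $0\preceq K_t\preceq I$ for $t\le T$, and that
\begin{equation}\label{eq:hyp}
\|K_t-K_{t-1}\|\le C_0t^{-3a-\nu},\qquad\sum_{t=N}^{\min\{2N,T\}}\kappa_{t,j}^2\le C_0N^{-3a-\nu}\quad(N\ge C_0,\ j\le100h_N).
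\end{equation}
Let $\delta_0=p_0=0$ and
\begin{equation}\label{eq:lin}
\delta_t=\delta_{t-1}+p_t,\qquad p_t=\beta_{t-1}p_{t-1}-K_t\delta_t+e_t .
\end{equation}
Put $D=\max_{t\le T}\|\delta_t\|$. Then, with a constant that may also depend on $C_0$ and $\nu$,
\[
D^2\lesssim\max_{t\le T}\Big|\sum_{k\le t}H_k\ip{e_k}{\delta_k}\Big|+\mathcal E^2,\qquad\mathcal E^2:=\sum_{t\le T}h_t^3\log^4(2t)\|e_t\|^2 .
\]
\end{lemma}

\begin{proof}
By decreasing $T$ we may assume $D=\|\delta_T\|$. Put $q_t=\|K_t^{1/2}\delta_t\|$, and write $|x|^2=\sum_{t\le T}h_t\|x_t\|^2$ for any sequence $x$. We choose a large constant $t_0$ below. For $t\le t_0$ the quantities $\delta_t,p_t,q_t$ are $O(\mathcal E)$.

\emph{Step 1: a virial identity.} Let $V_t=\frac12\|\delta_t\|^2+(H_t-1)\ip{\delta_t}{p_t}$. From \eqref{eq:lin} and $H_{t-1}-1=\beta_{t-1}H_t$,
\[
V_t-V_{t-1}=H_t\ip{e_t}{\delta_t}-H_tq_t^2+(H_{t-1}-1)\ip{p_t}{p_{t-1}}-\tfrac12\|p_t\|^2 .
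\]
Since $\|\delta_T\|\ge\|\delta_{T-1}\|$, we have $\ip{\delta_T}{p_T}\ge0$. Summing and using $H_t/h_t\to1$ gives
\begin{equation}\label{eq:virial}
\tfrac12D^2\le\sum_{t\le T}H_t\ip{e_t}{\delta_t}-\tfrac12|q|^2+2|p|^2+C\mathcal E^2 .
\end{equation}
It therefore suffices to prove
\begin{equation}\label{eq:goal}
|p|\le\tfrac15(|q|+D)+C\mathcal E .
\end{equation}

\emph{Step 2: freezing the coefficients.} Fix $t\ge t_0$. Put $h=h_t$, $\beta=\beta_t$, $K=K_t$, $W=\lceil h\log^2t\rceil$ and $\mathcal W=\{t-2W,\dots,t\}$. Let $i_*$ be the integer with $20h\le2^{i_*}<40h$, and let $s=4^{-i_*}$. For $k\in\mathcal W$ and large $t_0$, by \eqref{eq:hyp},
\begin{equation}\label{eq:freeze}
\|K_k-K\|\le t^{-\nu/2}h^{-2}\le s,\qquad|\beta_{k-1}-\beta|\le t^{-\nu/2}h^{-1}.
\end{equation}
Let $\Pi_*$ be the spectral projector of $K$ on $[0,s]$. For $0\le i<i_*$, let $\Pi_i$ be the projector on $(4^{-i-1},4^{-i}]$.

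\emph{Step 3: low curvature.} By \eqref{eq:freeze}, $\|\Pi_*K_k^{1/2}\|^2\le2s$, so $\|\Pi_*K_k\delta_k\|\le q_k/(14h)$. Unrolling \eqref{eq:lin} for $W$ steps gives
\begin{equation}\label{eq:low}
\|\Pi_*p_t\|\le\frac1{14h}\sum_{0\le m<W}\beta^mq_{t-m}+\sum_{k\in\mathcal W}\|e_k\|+t^{-5}D .
\end{equation}

\emph{Step 4: high curvature.} Write $p_k=\beta p_{k-1}-K\delta_k+F_k+r_k$, where
\[
F_k=(K-K_k)\delta_t,\qquad r_k=(K-K_k)(\delta_k-\delta_t)+(\beta_{k-1}-\beta)p_{k-1}+e_k .
\]
For an eigenvalue $\lambda\in(s,1]$, let $P_m$ and $U_m$ be the responses of $p$ and $\delta$ in this frozen recursion, $m$ steps after a unit impulse. Then $P_m=U_m-U_{m-1}$ with $U_{-1}=0$. Without forcing, $p^2+\lambda\delta^2$ is nonincreasing, as one sees by multiplying the recursion by $p_k$. Hence $|P_m|\le1$ and $|U_m|\le\lambda^{-1/2}$.

The characteristic equation is $(x-1)(x-\beta)+\lambda x^2=0$. Its nonreal roots have $|x|^2\le\beta$. Its real roots lie in $(\beta,1)$ and satisfy $1-x\ge\lambda\beta^2h\ge c/h$. The free evolution over $W-1$ or $W$ steps therefore has norm $O(We^{-c\log^2t})\le t^{-10}$.

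For $t-W<k\le t$ and $j\le2^i$, let $A=I+j^2K_k$. By \eqref{eq:freeze}, $\|\Pi_iA^{1/2}\|^2\le3$ and $\|A^{1/2}\delta_t\|^2\le2D^2+j^2q_t^2$. So \eqref{eq:kappa} gives
\begin{equation}\label{eq:F}
\|\Pi_i(F_k-F_{k-j})\|\lesssim\kappa_{k,j}(D+hq_t)\lesssim\kappa_{k,j}D+t^{-\nu/2}q_t/h .
\end{equation}
In the $i$-th band, split $F_k$ into its moving average $\bar F_k=2^{-i}\sum_{0\le j<2^i}F_{k-j}$ and the remainder. The response to the remainder is bounded by $|P_m|\le1$ and \eqref{eq:F}. For the average, summation by parts gives
\[
\sum_{m<W}P_m\bar F_{t-m}=\sum_{m<W}2^{-i}U_m(F_{t-m}-F_{t-m-2^i})+U_{W-1}\bar F_{t-W},
\]
and $2^{-i}|U_m|\le2$ in this band. Put $\bar\kappa_k=\sum_{i<i_*}\big(\kappa_{k,2^i}+2^{-i}\sum_{j<2^i}\kappa_{k,j}\big)$. Summing over the $O(\log t)$ bands and adding the response to $r_k$, we get
\begin{equation}\label{eq:high}
\|(I-\Pi_*)p_t\|\le t^{-\nu/3}\Big(q_t+\frac1h\sum_{k\in\mathcal W}\|p_k\|\Big)+\sum_{k\in\mathcal W}\|e_k\|+CD\Big(t^{-5}+\sum_{k\in\mathcal W}\bar\kappa_k\Big).
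\end{equation}

\emph{Step 5: summation.} Take the norm $|\cdot|$ of \eqref{eq:low} and \eqref{eq:high} over $t\ge t_0$. Within a window, the weights $h_k$ and the powers $\beta_k^m$ with $m<W$ vary by a factor $1+o(1)$. By Schur's test, the first term of \eqref{eq:low} contributes at most $|q|/10$. On a dyadic block of times, summation over $\mathcal W$ has operator norm $O(W)$. So the terms in $e_k$ contribute $O(\mathcal E)$, and the first term of \eqref{eq:high} contributes at most $t_0^{-\nu/4}(|p|+|q|)$.

By \eqref{eq:hyp} and Minkowski's inequality, the squared norm of $\sum_{k\in\mathcal W}\bar\kappa_k$ on the block $t\in[N,2N]$ is $O(h_N^3N^{-3a-\nu}\log^6N)=O(N^{-\nu/2})$. The terms in $D$ thus contribute $O(t_0^{-\nu/4})D$. For large $t_0$ this proves \eqref{eq:goal}.
\end{proof}

\subsection{Proofs of Stability and Excess Risk Upper Bounds}
In both stability proofs we meet a recursion
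\begin{equation}\label{eq:explicit}
\delta_t=(I-A_t)\omega_t+\tilde e_t,\qquad\omega_t=\delta_{t-1}+\beta_{t-1}p_{t-1},\qquad0\preceq A_t\preceq I/2 ,
\end{equation}
where $p_t=\delta_t-\delta_{t-1}$. This is \eqref{eq:lin} with $K_t=(I-A_t)^{-1}-I$ and $e_t=(I-A_t)^{-1}\tilde e_t$.

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
For $s\in[0,1]$, run the method on $f_s=(1-s)L_S+sL_{S'}$, continuing beyond time $T$. The derivative $\delta_t=\partial_su_t$ satisfies \eqref{eq:explicit} with $A_t=\nabla^2f_s(w_t)$ and $\|\tilde e_t\|\le\sigma/n$. The matrices $K_t$ are those of Section~\ref{sec:reg} for $f=f_s$.

We have $\|\nabla f_s(v)\|\lesssim T^{\nu-1-a}$, so $B_N\lesssim N^{2\nu}$ for $N\le4T$. Lemmas~\ref{lem:path} and~\ref{lem:hess} give
\[
\|K_t-K_{t-1}\|\lesssim t^{\nu-1},\qquad\sum_{t=N}^{2N}\kappa_{t,j}^2\lesssim N^{2\nu+2a/3-1}.
\]
Since $11a/3+3\nu=1$, these imply \eqref{eq:hyp}. Lemma~\ref{lem:linear} yields
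\[
D^2\lesssim DT^{1+a}/n+T^{1+3a}\log^4(2T)/n^2 ,
\]
so $D\lesssim T^{1+a}/n$. Integrating over $s$ proves the first claim.

For the second claim take $v=w^*$. On the exceptional event in \eqref{eq:sample}, use $\|u_T-w^*\|\lesssim T^2$ from Lemma~\ref{lem:energy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgdm}]
Let $\nu=\min\{\iota,1-5a\}/4$ and $q=6a+2\nu$. Events of probability $O(e^{-n^c})$ are negligible, because the iterates are polynomially bounded. By \eqref{eq:sample} we may thus fix $S$ and $S'=S^{(i)}$ whose empirical gradients at $w^*$ are $O(T^{\nu-1-a})$. By Lemma~\ref{lem:energy}, outside a negligible event both runs satisfy
\begin{equation}\label{eq:good}
t^{6a+2\nu}\|\Delta_t\|^2+\sum_{k\le t}k^{5a+2\nu}\|\Delta_k\|^2\le C\qquad(t\le T).
\end{equation}
Let $T'$ be the first time at which \eqref{eq:good} fails for either run, and let $T'=T$ if there is none. The event $\{t\le T'\}$ is determined by the first $t-1$ batches.

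Put $\delta_t=u_t-u_t'$, $\omega_t=w_t-w_t'$ and $A_t=\int_0^1\nabla^2L_S(w_t'+s\omega_t)\,ds$. Then \eqref{eq:explicit} holds with $\tilde e_t=A_t\omega_t-(g_t-g_t')$. Given the past, $\tilde e_t$ has mean of norm at most $\sigma/n$ and variance $O((\|\omega_t\|^2+1/n)/b)$.

The norm $\|K_t-K_{t-1}\|$ is at most a constant times the sum of $\|\Delta_{t-1}\|+\|\Delta_{t-2}\|$ over the two runs. Since $\kappa_{t,j}\le\|K_t-K_{t-j}\|$, condition \eqref{eq:hyp} holds up to time $T'$ by \eqref{eq:good}. Apply Lemma~\ref{lem:linear} pathwise, with $D=\max_{t\le T'}\|\delta_t\|$. As $\|\omega_t\|\le3D$,
\[
\E\mathcal E^2\lesssim T^{1+3a}\log^4(2T)\Big(\frac{\E D^2+1/n}b+\frac1{n^2}\Big)=o(1)\Big(\E D^2+\frac1n\Big).
\]
Next, $\ip{e_t}{\delta_t}=\ip{\tilde e_t}{\omega_t}+\ip{e_t}{\tilde e_t}$, and $\omega_t$ is predictable. Split $\tilde e_t$ into its conditional mean and a martingale difference. The Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities give
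\[
\E\max_{t\le T'}\Big|\sum_{k\le t}H_k\ip{e_k}{\delta_k}\Big|\lesssim\frac{T^{1+a}}n\E D+\big(\E D^2\,\E\mathcal E^2\big)^{1/2}+\E\mathcal E^2 .
\]
Hence $\E D^2\lesssim1/n$ for large $n$. Bounded $n$ is covered by the constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Let $w$ be the output and $\tau=T^{1+a}$. Apply Lemma~\ref{lem:energy} with $f=L_S$ and $v=w^*$. We have $\tilde f(w)\lesssim B_T/\tau$. In the first case this is \eqref{eq:vel} with $q=1+a$. In the second it follows from \eqref{eq:dist} and convexity, outside a negligible event. Thus
\[
L_S(w)-L_S(w^*)\le\tilde f(w)+g\|w-w^*\|\lesssim B_T/\tau .
\]
Moreover $\E B_T\le1+\tau^2\sigma^2/n\lesssim1$. By \eqref{eq:gap} and Theorems~\ref{thm:stab} and~\ref{thm:sgdm}, the expected generalization gap is $O(\tau/n)=O(1/\tau)$. Add the two bounds and use $\E L_S(w^*)=L(w^*)$.
\end{proof}

\subsection{Proof of the Lower Bound}
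We prove Theorem~\ref{thm:lower}, taking $w_1=0$. A slowly moving coordinate $x$ serves as a clock. It first opens a gate that plants a tiny displacement in a direction unseen by the sample. It then opens a second gate, in which an oscillating Hessian amplifies that displacement. Throughout, $o(1)$ refers to $n\to\infty$.

\medskip\noindent\emph{Step 1: parameters.} Let $c_0=\min\{\alpha,\rho,\sigma,R\}/100$. Fix $\nu>0$ with $2\nu<\min\{11a/6-1/2,\,1-a\}$. This is possible because $a>3/11$. Put $N=\lceil(\log n)^{2/\nu}\rceil$, $h=h_N$, and
\begin{gather*}
\mu=\frac{N^{-1-\nu}}h,\qquad X=c_0\mu\sum_{t\le N}M_t\asymp N^{-\nu},\qquad r=c_0\mu h^2,\qquad\varrho=(\mu r^2)^{1/3},\\
\Lambda=\frac{110}{h^2},\qquad\varepsilon=N^\nu\sqrt{h/N},\qquad k=\Lambda\varepsilon,\qquad Y=N^{-10},\qquad\lambda=n^{-10}.
\end{gather*}
Then $\varepsilon=o(1)$, $\mu\gtrsim N^{-2}$, $N^{-2}\lesssim\varrho\le r$, and
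\begin{equation}\label{eq:crit}
k/\varrho\asymp N^{2\nu+1/2-11a/6}=o(1).
\end{equation}

\medskip\noindent\emph{Step 2: the loss.} Let $z$ be uniform on $\{1,\dots,n^2\}$. Write $w=(x,s,y)$ with $x\in\R$, $s\in\R^{n^2}$ and $y=(y',y'')$. The coordinates of $y'$ and of $y''$ are indexed by the $n$-element subsets $A$ of $\{1,\dots,n^2\}$. Let $\mathsf P_z$ be the projection on the coordinates $A$ with $z\notin A$.

We use the following smooth cutoffs with values in $[0,1]$.
\begin{itemize}
\item $\psi$ equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.
\item $\chi_0$ is a fixed bump rescaled by $X$. It is supported in $[X/4,X/2]$ and equals $1$ on $[0.3X,0.4X]$.
\item $\chi$ rises from $0$ to $1$ on $[X,X+r]$, equals $1$ up to $X'$, and returns to $0$ on $[X',X'+r]$. Its $j$-th derivative is $O(r^{-j})$. The point $X'=(1+o(1))X$ is chosen in Step 5.
\end{itemize}
Define $G$ by $G(0)=G'(0)=0$ and $G''(u)=\min\{(u-Y)_+,2\varrho\}$. With a large absolute constant $C_1$, set
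\begin{align*}
\ell(w;z)={}&\frac\mu2(x-c_0)^2+\frac{c_0}2\|s-e_z\|^2+\frac\Lambda2\|y''\|^2+\frac{C_1k}\varrho G(\|y\|)+\Phi(w)+\Phi_0(w)+\Theta(w;z),\\
\Phi(w)={}&k\,\chi(x)^2\,\psi(\|y\|/\varrho)\big(\varepsilon\|y'\|^2-\cos(10x/r)\ip{y'}{y''}\big),\\
\Phi_0(w)={}&\lambda\,\chi_0(x)^2\,\psi(\|y\|/\varrho)\Big(\tfrac12\|y'\|^2-\sum_A\psi\big(10n\|s-\mathbf 1_A/n\|\big)\,y'_A\Big),\\
\Theta(w;z)={}&c_0\big(\sqrt{1+\|\mathsf P_zy'\|^2}-1\big).
\end{align*}

\medskip\noindent\emph{Step 3: Assumption~\ref{ass} holds.} The bumps in $\Phi_0$ have disjoint supports, so the derivatives of $\Phi_0$ up to order three are $O(\lambda n^4)$. Both $\Phi$ and the term in $G$ have Hessians of norm $O(k)$ with Lipschitz constant $O(k/\varrho)$. Here we use $\varrho\le r$, and the fact that the Hessian of $G(\|y\|)$ has eigenvalues $G''(\|y\|)$ and $G'(\|y\|)/\|y\|$. By \eqref{eq:crit} and the choice of $c_0$, the bounds involving $\alpha,\rho,\sigma$ hold.

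We claim that $\ell-\Theta-\frac\mu4(x-c_0)^2$ is convex. Without $\Phi$ and $\Phi_0$ it is convex, and its Hessian in $(x,s)$ is at least $\mu/2$. The terms $\Phi$ and $\Phi_0$ have disjoint supports in $x$ and vanish for $\|y\|\ge2\varrho$. We show that each leaves the $yy$ block positive semidefinite and lowers the Schur complement in $(x,s)$ by $o(\mu)$.

For $\|y\|\le\varrho$, the $yy$ block of $\frac\Lambda2\|y''\|^2+\Phi$ is at least $\Lambda\varepsilon^2\chi^2/3$. This follows from $2u^2-2uv+v^2\ge(u^2+v^2)/3$. Everywhere, $\Phi$ has $xx$ entry $O(k\|y\|^2/r^2)$ and mixed block $O(\chi k\|y\|/r)$.
\begin{itemize}
\item If $\|y\|\le2Y$, the loss in the Schur complement is $O(Y^2/r^2)=o(\mu)$.
\item If $2Y\le\|y\|\le2\varrho$, the Hessian of $G(\|y\|)$ is at least $\|y\|/8$. For large $C_1$ the whole $yy$ block is then at least $k\|y\|/\varrho$. The loss is $O(k\varrho^2/r^2)=O(\mu k/\varrho)=o(\mu)$.
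\end{itemize}
For $\Phi_0$ and $\|y\|\le2Y$, the $yy$ block is at least $\lambda\chi_0^2$ and the mixed block is $O(\lambda\chi_0n^2)$. The loss is $O(\lambda n^4)=o(\mu)$. For $2Y\le\|y\|\le2\varrho$, the other terms are strongly convex with modulus $1/\operatorname{polylog}(n)$, which dominates $\lambda n^4$. This proves the claim.

The gradient and the value of $\ell(\cdot;z)$ vanish at $(c_0,e_z,0)$, so $\ell\ge0$. Similarly $w^*=(c_0,n^{-2}\mathbf 1,0)$ minimizes $L$, and $\|w^*\|\le R$. The claim also gives
\begin{equation}\label{eq:excess}
L(w)-L(w^*)\ge\frac\mu4(x-c_0)^2+\E_z\Theta(w;z).
\end{equation}

\medskip\noindent\emph{Step 4: the clock and the seed.} With probability at least $1/2$ the examples are distinct. Assume this, and let $A$ be the set they form. We argue by induction on time, under the hypothesis that $\|y\|\le Y$ at all query points so far. The term in $G$ is then inactive. The estimates below maintain this hypothesis.

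The derivative of $\Phi+\Phi_0$ in $x$ is $o(\mu)$, and $\mu\sum_{t\le2N}M_t=o(1)$. Hence the clock coordinate $x_t$ of $u_t$ satisfies
\begin{equation}\label{eq:clock}
x_t-x_{t-1}=(1+o(1))c_0\mu M_t\qquad(t\le2N).
\end{equation}
The query points cross the support of $\chi_0$ between times $N/5$ and $3N/4$. They reach $X$ at time $(1+o(1))N$. At times $t=(1+o(1))N$ they advance by $(1+o(1))r/h$ per step.

Until the first gate opens, $s$ evolves on a quadratic with curvature $c_0$ and minimizer $\mathbf 1_A/n$. Its error obeys \eqref{eq:lin} with $e_t=0$ and the scalar $K=c_0/(1-c_0)$. The energy $\|p\|^2+K\|\delta\|^2$ then shrinks by a factor of at least $1+K$ per step. So from time $N/5$ on, $s$ lies where the bump of $A$ is identically $1$, and $\Phi_0$ exerts no force on $s$.

Since $\mathsf P_ze_A=0$ for $z\in A$, the gradient of $\Theta$ vanishes on the sample when $y'$ is a multiple of $e_A$. It follows that $u_t$ has $y'=\xi_te_A$ and $y''=\zeta_te_A$ for scalars $\xi_t,\zeta_t$. The sequence $(x_t,\xi_t,\zeta_t)$ does not depend on $A$.

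In the first gate the force on $\xi$ is $\lambda\chi_0^2(1-\xi)$. When the second gate opens we therefore have $\lambda/2\le\xi_t\lesssim\lambda N^2$ and $\zeta_t=0$. By then the velocity has decayed, so that $0\le\xi_t-\xi_{t-1}\le e^{-cN/h}\xi_t$.

\medskip\noindent\emph{Step 5: amplification.} Introduce the normalized variables
\[
P_t=\frac{\zeta_t}{\varepsilon\xi_t},\qquad Q_t=\frac{h(\zeta_t-\zeta_{t-1})}{\varepsilon\xi_t},\qquad V_t=\frac{h(\xi_t-\xi_{t-1})}{\varepsilon^2\xi_t}.
\]
All three are $o(1)$ when the second gate opens. Let $\chi_t$ and $\phi_t$ be the values of $\chi(x)$ and $10x/r$ at $w_{t+1}$. Suppose that $t=(1+o(1))N$, that $\xi_t\le Y/2$, and that the three variables are bounded by a constant. Then $\phi_{t+1}-\phi_t=(10+o(1))/h$ and $\xi_{t+1}/\xi_t=1+O(\varepsilon^2/h)$, and \eqref{eq:alg} reads
\begin{align}
h(P_{t+1}-P_t)&=Q_t+o(1),\notag\\
h(Q_{t+1}-Q_t)&=-Q_t-110P_t+110\chi_t^2\cos\phi_t+o(1),\label{eq:PQV}\\
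h(V_{t+1}-V_t)&=-V_t+110\chi_t^2(P_t\cos\phi_t-2)+o(1).\notag
\end{align}
The errors are uniform in $t$. The homogeneous part of the first two equations is an Euler scheme of step $1/h$ for a fixed stable system, so its $m$-th power has norm $O(e^{-cm/h})$. Variation of constants bounds $(P_t,Q_t)$, and then $V_t$, by an absolute constant plus $o(1)$. The boundedness hypothesis therefore persists.

While $\chi_t=1$, the first two equations are also satisfied, up to $o(1)$, by
\[
P_t^\circ=\tfrac{11}2(\cos\phi_t+\sin\phi_t),\qquad Q_t^\circ=55(\cos\phi_t-\sin\phi_t).
\]
Hence $P_t=P_t^\circ+o(1)+O(e^{-cm/h})$ after $m$ such steps. The mean of $P^\circ\cos\phi$ over a period is $11/4$. Summing the third equation over $m$ steps gives
\[
\sum_tV_t=\big(110\cdot\tfrac34+o(1)\big)m+O(h).
\]
Also $\log(\xi_t/\xi_{t-1})\ge\varepsilon^2V_t/h$. If the gate stayed open for $m=\lceil N^{1-\nu}\rceil\gg h$ steps with $\xi_t\le Y/2$, then $\log\xi_t$ would increase by at least $80\varepsilon^2m/h\ge80\log^2n$. This is impossible, since $\xi$ starts above $\lambda/2$.

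So if the gate is left open, there is a first time $t_1=(1+o(1))N$ with $\xi_{t_1}\ge Y/4$. The opening ramp lasts $O(h)$ steps and changes $\xi$ by a factor $1+o(1)$, so it ends before $t_1$. Define $X'$ to be the clock coordinate of $w_{t_1+1}$. This number does not depend on $A$, and closing the gate beyond $X'$ changes no earlier gradient.

\medskip\noindent\emph{Step 6: the displacement persists.} The gate closes within $O(h)$ steps, during which \eqref{eq:PQV} still applies. Afterwards $\xi$ feels no force, and its remaining displacement is at most $H_t|\xi_t-\xi_{t-1}|=O(\varepsilon^2Y)$. The coordinate $\zeta$ evolves on a quadratic of curvature $\Lambda$. Its energy is nonincreasing by \eqref{eq:E}, so $\zeta$ stays $O(\varepsilon Y)$. Thus $\|y\|\le Y$ and $\xi_t\ge Y/5$ for as long as the clock does not return to the gates.

The clock never returns. By \eqref{eq:clock} it increases up to time $2N$, and $x_{2N}\ge2X$. For later $t$, its energy is nonincreasing, which gives
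\[
(c_0-x_t)^2\le(c_0-x_{2N})^2+O(\mu h^2),\qquad|x_t-x_{t-1}|=O(\sqrt\mu).
\]
Both error terms are $o(X)$. So the clock coordinates of all later iterates and query points lie in $[(2-o(1))X,\,2c_0]$.

Finally, let $w$ be a convex combination of the $u_t$. If the times $t\le2N$ carry weight at least $0.9$, then $x\le c_0/4$, and \eqref{eq:excess} is at least $c\mu$. Otherwise $y'_A\ge Y/50$, since $\xi_t\ge0$ for all $t$. A fresh example lies outside $A$ with probability $1-1/n$, so \eqref{eq:excess} is at least $cY^2$. In both cases $L(w)-L(w^*)\gtrsim N^{-20}$, which proves Theorem~\ref{thm:lower}.\qed

\begin{remark}\label{rem:need}
If no bound $\rho$ is imposed, the construction works for every $a\in(0,1)$. Take $0<2\nu<1-a$ and $\varrho=N^{-5}$. Then $k\varrho^2/r^2=o(\mu)$ still holds, and the only other use of \eqref{eq:crit} was to bound the Lipschitz constant of the Hessian. So Theorem~\ref{thm:risk}(1) fails for every $a>0$ under smoothness alone.
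\end{remark}

\section{Conclusion}\label{sec:concl}
On convex losses with a Lipschitz Hessian, full-batch Nesterov momentum with $\beta_t=1-\theta t^{-a}$ can reach any rate $T^{-p}$ with $p<14/11$ at no cost in the order of stability or risk. Every schedule with $3/11<a<1$ can overfit so badly that it learns at no polynomial rate.

Several questions remain. We do not settle the endpoint $a=3/11$, and our constants deteriorate as $a$ approaches it. For mini-batches we cover only $a<1/5$, and we do not show that the batch size condition is necessary. The lower bound uses dimension $\exp(O(n\log n))$. We also do not treat Polyak's momentum.

\end{document}
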